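# BOUNDS ON THE ACCURACY OF FINDING AN ELEMENT OF CLARKE GENERALIZED GRADIENT FROM INEXACT GRADIENTS FOR A SMOOTH COMPOSITION OF MAX-TYPE FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $f(x)=g(x,\max_{j\in J_1}f_{1j}(x),\cdots,\max_{j\in J_m}f_{mj}(x))$, $x\in\mathbf R^n$, where $g$ and the $f_{ij}$ are continuously differentiable. Suppose that, at a given point, the active index sets and the gradient of $g$ are known, each maximum has at most $k$ active functions, and their gradients are known up to an error $\varepsilon$. We study the least factor by which an algorithm for finding an element of Clarke generalized gradient must amplify this error. The factor is $1$ if the partial derivatives of $g$ with respect to the maxima have one sign. If both signs occur and $k\ge(n+2)!$, it lies between $\sqrt{(n+2)/3}$ and $\sqrt{(n+3)/3}$ for Euclidean errors, and between $(n+2)/4$ and $(n+2)/2$ for entrywise errors. For both signs, Euclidean errors and any $k\ge2$, its order is $\sqrt{\min\{n,\ln k\}}$. A randomized algorithm attains this order with polynomially many real arithmetic operations.

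*Key words:* Nonsmooth optimization, Clarke generalized gradient, Max-type function, Inexact gradient, Lower bound.

## 1. Introduction

Many methods of nonsmooth optimization ask, at each iterate, for one element of Clarke generalized gradient [4]. We consider this task for

$$f(x)=g\big(x,\max_{j\in J_1}f_{1j}(x),\cdots,\max_{j\in J_m}f_{mj}(x)\big),\tag{1.1}$$

where $x\in\mathbf R^n$, the sets $J_i$ are finite, and $g$ and the $f_{ij}$ are continuously differentiable. Fix a point $\bar x$. Let $J_i(\bar x)$ be the set of indices attaining the $i$-th maximum at $\bar x$, and put $a_{ij}=\nabla f_{ij}(\bar x)$. Let $(a_0,c)\in\mathbf R^n\times\mathbf R^m$ be the gradient of $g$ at the corresponding point. After subtracting a linear function we may assume that $a_0=0$. With indices $j_i\in J_i(\bar x)$ one associates the system

$$\mathrm L_{j_1\cdots j_m}\qquad (a_{it}-a_{ij_i})^Ty<0\quad\text{for all } i \text{ and all } t\in J_i(\bar x)\text{ with }a_{it}\ne a_{ij_i}.$$

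**Theorem 1.1.** [7, 6] *At least one of these systems is consistent. If $\mathrm L_{j_1\cdots j_m}$ is consistent, then $\sum_ic_ia_{ij_i}\in\partial f(\bar x)$.*

Gao and Xia [7] test up to $\prod_i\operatorname{card}J_i(\bar x)$ systems. Gao [6] chooses a longest gradient in the first maximum and adds one index at a time, which replaces the product by a sum. Lexicographic rules [14, 9, 8, 11] need no test at all, so the number of tests cannot be reduced further.

These constructions rest on exact comparisons between gradients. If the gradients carry an error $\varepsilon$, the algorithm of [6] and the lexicographic rule can miss $\partial f(\bar x)$ by an amount that does not decrease with $\varepsilon$ (Example 3.1). On the other hand, methods for noisy problems, such as [2], assume that a generalized gradient with a bounded error is available. In this paper we ask how far the accuracy can be improved by any algorithm whatever.

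Suppose that $c$, $\varepsilon$ and the sets $J_i(\bar x)$ are known, that $\operatorname{card}J_i(\bar x)\le k$, and that we receive vectors $b_{ij}$ with $\|b_{ij}-a_{ij}\|\le\varepsilon$. Let $\kappa$ be the best constant for which one can always find $\xi$ with

$$\operatorname{dist}(\xi,\partial f(\bar x))\le\kappa\,\varepsilon\sum_{i=1}^m|c_i|.\tag{1.2}$$

If the $c_i$ have one sign, as they do when $g$ is nondecreasing in the maxima, then $\kappa=1$. If both signs occur, for instance for a difference of two maxima, we prove the following.

* For the Euclidean norm and $k\ge(n+2)!$,
$$\sqrt{\frac{n+2}{3}}\le\kappa\le\sqrt{\frac{n+3}{3}}.\tag{1.3}$$
* For the Euclidean norm and every $k\ge2$,
$$\tfrac1{13}\sqrt{\min\{n,\ln k\}}\le\kappa\le3\sqrt{\min\{n,\ln k\}}.\tag{1.4}$$
The lower bound holds in every norm, with another absolute constant.
* In every norm $\kappa\le(n+2)/2$. For $k\ge(n+2)!$ we have $\kappa\ge(n+2)/4$ in the maximum norm, and $\kappa\ge n/2$ in a suitable norm.

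The lower bounds hold for randomized algorithms with unlimited computing time. We also give a randomized algorithm that attains the order in (1.4) by averaging the vectors of polynomially many consistent systems.

The closest earlier work concerns the Steiner point $s(P)$ of a convex body. The vector $\sum_ic_i\,s(\operatorname{co}\{a_{ij}\mid j\in J_i(\bar x)\})$ lies in $\partial f(\bar x)$; see [1] for the related use of Steiner points in differences of convex sets. The Lipschitz constant of $s$ in the Hausdorff metric is

$$\frac{2\,\Gamma(n/2+1)}{\sqrt\pi\,\Gamma((n+1)/2)}\sim\sqrt{2n/\pi},$$

and no selection of points from convex bodies has a smaller one [18, 16]. This constant bounds the Euclidean $\kappa$ from above. It gives no lower bound, since an algorithm need not be such a selection, and indeed the upper bound in (1.3) is smaller for $n\ge3$. According to [8], finite precision is discussed in [9] for the algorithm given there. We know of no earlier lower bound for $\kappa$ beyond the trivial $\kappa\ge1$.

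## 2. Lower Bounds

In this section we construct several functions that produce the same inexact data, but whose generalized gradients cannot all be close to one point. We write $\|\cdot\|$ for a norm on $\mathbf R^n$, $\|\cdot\|_*$ for its dual, and $|\cdot|$ for the Euclidean norm. The following definition follows the pattern of optimal recovery [13].

**Definition 2.1.** *Fix $n$, $k$, the norm and $c\in\mathbf R^m\setminus\{0\}$. The data consist of $\varepsilon>0$, index sets $J_i(\bar x)$ with at most $k$ elements, and vectors $b_{ij}$, $j\in J_i(\bar x)$. A function (1.1) is admissible if it has these active sets, the gradient of $g$ is $(0,c)$, and $\|a_{ij}-b_{ij}\|\le\varepsilon$ for all $i,j$. The number $\kappa$ is the infimum of the constants for which some rule, assigning a vector $\xi$ to the data, satisfies (1.2) for all data and all admissible $f$.*

Put $\eta=\varepsilon\|c\|_1$ and

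$$\psi(y)=\sum_{i=1}^mc_i\max_{j\in J_i(\bar x)}a_{ij}^Ty,\qquad \varphi(y)=\sum_{i=1}^mc_i\max_{j\in J_i(\bar x)}b_{ij}^Ty.$$

Then $\psi$ is the directional derivative of $f$ at $\bar x$, and

$$|\varphi(y)-\psi(y)|\le\sum_i|c_i|\max_j|(b_{ij}-a_{ij})^Ty|\le\eta\|y\|_*.\tag{2.1}$$

Recall that Clarke's directional derivative $f^\circ(\bar x;\cdot)$ is the support function of $\partial f(\bar x)$. The next lemma is well known, see [15].

**Lemma 2.1.** *For all $y,u\in\mathbf R^n$ we have $\psi(y+u)-\psi(y)\le f^\circ(\bar x;u)$. Hence $\nabla\psi(y)\in\partial f(\bar x)$ whenever this gradient exists.*

*Proof.* The left side is the limit of $(f(\bar x+ty+tu)-f(\bar x+ty))/t$ as $t\downarrow0$, which gives the inequality. Replacing $u$ by $tu$, dividing by $t$ and letting $t\downarrow 0$, we get $\nabla\psi(y)^Tu\le f^\circ(\bar x;u)$ for all $u$. ∎

**Proposition 2.1.** *Always $\kappa\ge1$. If all $c_i\ge0$, or all $c_i\le0$, then $\kappa=1$.*

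*Proof.* Take $b_{ij}=0$, a vector $v$ with $\|v\|=1$, and $a_{ij}=\pm\varepsilon(\operatorname{sgn}c_i)v$. Both functions $\pm\eta v^Tx$ are admissible and their gradients are $2\eta$ apart. So $\kappa\ge1$.

If all $c_i\ge0$, any vector $\zeta=\sum_ic_ia_{ij_i}$ satisfies $\zeta^Tu\le\psi(u)\le f^\circ(\bar x;u)$ for all $u$. Thus $\zeta\in\partial f(\bar x)$, and $\sum_ic_ib_{ij_i}$ is within $\eta$ of it. If all $c_i\le0$, consider $-f$. ∎

For the case of two signs we use weighted means of order statistics, which are familiar in robust estimation [10]. Let $N\ge2$. For $z\in\mathbf R^N$, let $z_{[1]}\ge\cdots\ge z_{[N]}$ be its ordered coordinates, and let $z^l\in\mathbf R^{N-1}$ be $z$ with the $l$-th coordinate deleted. Take weights $w_1,\dots,w_{N-1}\ge0$ with sum $1$. Put $w_0=w_N=0$ and $d_r=w_r-w_{r-1}$, and define

$$M_l(z)=\sum_{r=1}^{N-1}w_rz^l_{[r]},\qquad M(z)=\frac12\sum_{r=1}^{N-1}w_r(z_{[r]}+z_{[r+1]}),$$

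$$\Omega(z)=\frac12\sum_{r=1}^{N-1}w_r(z_{[r]}-z_{[r+1]})=\frac12\sum_{r=1}^Nd_rz_{[r]}.$$

Since $z_{[r+1]}\le z^l_{[r]}\le z_{[r]}$, we have

$$|M_l(z)-M(z)|\le\Omega(z),\qquad l=1,\dots,N.\tag{2.2}$$

Let $e_l$ be the coordinate vectors and $\mathbf 1=\sum_le_l$. As $M_l$ does not depend on $z_l$,

$$M_l\big(z+t(\alpha\mathbf 1-e_l)\big)=M_l(z)+t\alpha,\qquad t,\alpha\in\mathbf R.\tag{2.3}$$

Finally put

$$I=\{r\mid 1\le r\le N-1,\ w_r\ne w_{r+1}\},\qquad K=\min\{N!,\ (2\operatorname{card}I+2)^N\}.$$

**Lemma 2.2.** *There are a function $h$ on $\mathbf R^N$ and a number $R_0$ such that, for all $R\ge R_0$ and $s\in\{-1,0,1\}$, each of the functions $Rh+sM$ and $Rh+sM_l$ is a maximum of $K$ linear functions.*

*Proof.* Let $S_r$ denote the sum of the $r$ largest coordinates of a vector. It is convex and positively homogeneous. Summation by parts gives

$$M_l(z)=\sum_{r\in I}(w_r-w_{r+1})S_r(z^l),\qquad M(z)=\frac12\sum_{r\in I}(w_r-w_{r+1})\big(S_r(z)+S_{r+1}(z)-S_1(z)\big).$$

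Let

$$h(z)=S_1(z)+\sum_{r\in I}\Big(S_r(z)+S_{r+1}(z)+\sum_{l=1}^NS_r(z^l)\Big).$$

For large $R$, each function $F$ in the statement is a nonnegative combination of the terms of $h$. So $F$ is convex and positively homogeneous.

Let $z$ have distinct coordinates, and let $B_r$ be the set of positions of its $r$ largest ones. The gradient of $S_r(z)$ is the indicator vector of $B_r$. The gradient of $z\mapsto S_r(z^l)$ is the indicator vector of $B_r$ if $l\notin B_r$, and of $B_{r+1}\setminus\{l\}$ otherwise. Hence $\nabla F(z)$ is determined by the nested sets $B_1$ and $B_r,B_{r+1}$, $r\in I$, for which there are at most $K$ possibilities.

Each linear function $\nabla F(z)^T(\cdot)$ lies below $F$ and agrees with it at $z$. Points with distinct coordinates are dense, so $F$ is the maximum of these linear functions. ∎

**Lemma 2.3.** *Suppose that $c$ has a positive and a negative component and that $k\ge NK$. Let $T:\mathbf R^n\to\mathbf R^N$ be linear, and let $\varepsilon>0$, $u_1,\dots,u_N\in\mathbf R^n$ and $\alpha_1,\dots,\alpha_N\in\mathbf R$ satisfy*

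$$\Omega(Ty)\le\varepsilon\|y\|_*\ \ \text{for all }y,\qquad Tu_l=\alpha_l\mathbf 1-e_l,\qquad\sum_lu_l=0,\qquad\sum_l\alpha_l=1.$$

*Then $\kappa\ge\big(\varepsilon\sum_l\|u_l\|_*\big)^{-1}$.*

*Proof.* Since both signs occur, there are numbers $R_i\ge R_0$ with $\sum_ic_iR_i=0$. Put $s_i=\operatorname{sgn}c_i$. By Lemma 2.2,

$$(R_ih+s_iM)(Ty)\qquad\text{and}\qquad(R_ih+s_iM_l)(Ty)$$

are the support functions of polytopes $Q_i$ and $P_i^l=\operatorname{co}\{v_{ilt}\mid t=1,\dots,K\}$ in $\mathbf R^n$. By (2.2) these functions differ by at most $\varepsilon\|y\|_*$. So every point of either polytope is within $\varepsilon$ of the other polytope.

Use the $NK$ pairs $(l,t)$ as indices in each maximum. Choose $b_{i,(l,t)}\in Q_i$ within $\varepsilon$ of $v_{ilt}$. These vectors are the data.

Now fix $l$. Put $a^l_{i,(l,t)}=v_{ilt}$. For $l'\ne l$, let $a^l_{i,(l',t)}$ be a point of $P_i^l$ within $\varepsilon$ of $b_{i,(l',t)}$. For each $i$ the convex hull of the vectors $a^l_{ij}$ is $P_i^l$. Therefore

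$$f^l(x)=\sum_ic_i\max_j\,(a^l_{ij})^Tx=\sum_ic_i(R_ih+s_iM_l)(Tx)=\|c\|_1M_l(Tx),$$

and $f^l$ is admissible at $\bar x=0$.

By (2.3), $f^l(x+tu_l)=f^l(x)+t\alpha_l\|c\|_1$ for all $x$ and $t$. Thus every $\zeta\in\partial f^l(0)$ has $\zeta^Tu_l=\alpha_l\|c\|_1$, and for any $\xi$,

$$\|u_l\|_*\operatorname{dist}(\xi,\partial f^l(0))\ge\alpha_l\|c\|_1-\xi^Tu_l.$$

Summing over $l$, we obtain

$$\sum_l\|u_l\|_*\operatorname{dist}(\xi,\partial f^l(0))\ge\|c\|_1.\tag{2.4}$$

A rule returns the same $\xi$ for all the $f^l$, and the lemma follows. ∎

**Theorem 2.1.** *Suppose that $c$ has a positive and a negative component and that $k\ge(n+2)!$. Then*

(a) *$\kappa\ge\sqrt{(n+2)/3}$ in the Euclidean norm;*

(b) *$\kappa\ge(n+2)/4$ in the maximum norm;*

(c) *$\kappa\ge n/2$ in some norm on $\mathbf R^n$.*

*Proof.* We apply Lemma 2.3 with $N=n+1$, so that $NK\le(n+2)!$.

(a) Let $T$ be a Euclidean isometry onto $H=\{z\in\mathbf R^N\mid \mathbf 1^Tz=0\}$. Put $\alpha_l=1/N$ and define $u_l$ by $Tu_l=\mathbf 1/N-e_l$. Then $\sum_lu_l=0$ and $\sum_l|u_l|=\sqrt{N(N-1)}$. Choose

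$$w_r=\frac{6r(N-r)}{N(N^2-1)},\qquad\text{so that}\qquad d_r=\frac{6(N+1-2r)}{N(N^2-1)},\qquad|d|^2=\frac{12}{N(N^2-1)}.$$

By the Cauchy–Schwarz inequality we may take $\varepsilon=|d|/2$. Hence

$$\kappa^2\ge\frac{N(N^2-1)}{3N(N-1)}=\frac{n+2}{3}.$$

(b) Let $Ty=(y,0)$. Put $u_l=-e_l$ and $\alpha_l=0$ for $l\le n$, and put $u_N=(1,\dots,1)^T$ and $\alpha_N=1$. The dual norm is $\|\cdot\|_1$, and $\sum_l\|u_l\|_1=2n$. Choose $w_r=\min\{r,N-r\}/\lfloor N^2/4\rfloor$. We may take

$$\varepsilon=\frac{\|d\|_\infty}{2}=\frac1{2\lfloor N^2/4\rfloor}\le\frac{2}{n(n+2)}.\tag{2.5}$$

Hence $\kappa\ge(n+2)/4$.

(c) Take $T$ and $u_l$ from (a), the weights from (b), and the norm $\|\zeta\|=\|T\zeta\|_\infty$. Since $\zeta^Tu_l=-(T\zeta)_l$, we have $\|u_l\|_*\le1$. Every permutation of $d$ lies in $H$. So for each $y$ we have $2\Omega(Ty)=\zeta^Ty$ for some $\zeta$ with $\|\zeta\|=\|d\|_\infty$. Thus (2.5) is again a valid choice, and $\kappa\ge n(n+2)/(2N)\ge n/2$. ∎

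To treat every $k$ and every norm, we use the proportional Dvoretzky–Rogers factorization of Bourgain and Szarek.

**Proposition 2.2.** [3] *There is an absolute constant $C\ge1$ with the following property. For every norm on $\mathbf R^n$ there are at least $n/2$ vectors $x_j$ such that, for all real $t_j$,*

$$\max_j|t_j|\le\Big\|\sum_jt_jx_j\Big\|\le C\Big(\sum_jt_j^2\Big)^{1/2}.\tag{2.6}$$

For the Euclidean norm the coordinate vectors satisfy (2.6) with $C=1$.

**Theorem 2.2.** *Suppose that $c$ has a positive and a negative component. Then, in every norm and for every $k$,*

$$\kappa\ge\frac{\sqrt{\min\{n,\ln k\}}}{13\,C}.$$

*In the Euclidean norm this holds with $C=1$.*

*Proof.* Let $\mu=\min\{n,\ln k\}$ and $q=\lfloor\mu/9\rfloor$. If $q=0$, the claim follows from $\kappa\ge1$. Otherwise put $N=3q+1$. Let $w_r=1/q$ for $q<r\le2q$, and $w_r=0$ for the other $r$. Then $I=\{q,2q\}$ and

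$$NK\le(3q+1)6^{3q+1}\le(4\cdot6^4)^q\le e^{9q}\le k.$$

The number $z_{[q+1]}$ is at most the mean of the $q+1$ largest coordinates of $z$, and $z_{[2q+1]}$ is at least the mean of the $q+1$ smallest. The two groups are disjoint, so the Cauchy–Schwarz inequality gives

$$\Omega(z)=\frac{z_{[q+1]}-z_{[2q+1]}}{2q}\le\frac{|z|}{q\sqrt{2(q+1)}}.$$

As $3q\le n/2$, there are vectors $x_1,\dots,x_{3q}$ satisfying (2.6). Put $Ty=(x_1^Ty,\dots,x_{3q}^Ty,0)$. The right inequality in (2.6) gives $|Ty|\le C\|y\|_*$. So we may take $\varepsilon=C/(q\sqrt{2(q+1)})$.

The left inequality and the Hahn–Banach theorem give vectors $u_l$, $l\le3q$, with $\|u_l\|_*\le1$ and $Tu_l=-e_l$. Put $u_N=-\sum_{l\le3q}u_l$. Then $Tu_N=\mathbf 1-e_N$ and $\sum_{l\le N}\|u_l\|_*\le6q$. By Lemma 2.3,

$$\kappa\ge\frac{\sqrt{2(q+1)}}{6C}\ge\frac{\sqrt{2\mu}}{18C}\ge\frac{\sqrt\mu}{13C}.\qquad∎$$

**Remark.** Scaling the vectors gives these examples for any prescribed $\varepsilon$. Taking expectations in (2.4) shows that the bounds also hold for the expected error of a randomized rule. All the $f_{ij}$ in the examples are linear, so the same $b_{ij}$ are valid inexact gradients at every point. Evaluating them away from $\bar x$ therefore does not help.

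## 3. Upper Bounds and Algorithm

We first show that Theorem 2.1 leaves little room. The proof averages gradients over the image of a cube, as in Steklov smoothing [5]. Helly's theorem allows us to adapt the cube to the directions in which the error is measured.

**Theorem 3.1.** *For all $c\ne0$ and all $k$, we have $\kappa\le\sqrt{(n+3)/3}$ in the Euclidean norm, and $\kappa\le(n+2)/2$ in every norm.*

*Proof.* Let $\kappa_0$ be the asserted bound and fix the data. For $\|u\|_*=1$, let $p(u)$ be the infimum of $f^\circ(\bar x;u)$ over the admissible $f$. It is finite, since Lemma 2.1 and (2.1) give

$$\varphi(y+u/2)-\varphi(y-u/2)\le p(u)+\eta\big(\|y+u/2\|_*+\|y-u/2\|_*\big),\qquad y\in\mathbf R^n.\tag{3.1}$$

By separation, a common point of the halfspaces

$$H_u=\{\xi\mid \xi^Tu\le p(u)+\kappa_0\eta\},\qquad\|u\|_*=1,$$

is within $\kappa_0\eta$ of $\partial f(\bar x)$ for every admissible $f$. The $2n$ halfspaces belonging to the positive and negative coordinate directions have a bounded intersection. By compactness and Helly's theorem, it suffices to show that any $n+1$ halfspaces $H_{u_0},\dots,H_{u_n}$ meet.

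Let $t_0,\dots,t_n$ be uniform on $[-1/2,1/2]$ and let $Z$ be a standard normal vector, all independent. For $\delta>0$ put

$$Y=\sum_{l=0}^nt_lu_l+\delta Z,\qquad Y_l=Y-t_lu_l,\qquad\xi_\delta=\mathbf E\,\nabla\varphi(Y).$$

The gradient exists almost surely, because $Y$ has a density. Integrating first over $t_l$ and using (3.1), we get

$$\xi_\delta^Tu_l=\mathbf E\big[\varphi(Y_l+u_l/2)-\varphi(Y_l-u_l/2)\big]\le p(u_l)+\eta\,\mathbf E\big(\|Y_l+u_l/2\|_*+\|Y_l-u_l/2\|_*\big).$$

In the Euclidean norm,

$$\mathbf E\Big|\sum_{r\ne l}t_ru_r\pm\frac{u_l}2\Big|^2=\frac n{12}+\frac14=\frac14\cdot\frac{n+3}{3}.$$

In any norm,

$$\mathbf E\Big\|\sum_{r\ne l}t_ru_r\pm\frac{u_l}2\Big\|_*\le\frac n4+\frac12.$$

So in both cases $\xi_\delta^Tu_l\le p(u_l)+\kappa_0\eta+2\eta\delta\,\mathbf E\|Z\|_*$ for all $l$. The vectors $\xi_\delta$ are bounded, since $\varphi$ is Lipschitzian. Any limit point as $\delta\downarrow0$ lies in every $H_{u_l}$. ∎

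From now on the norm is Euclidean. Let $\sigma$ be the uniform probability measure on the unit sphere, and put

$$D=\nabla\varphi-\nabla\psi,\qquad\lambda=\sqrt{\min\{n,\ 4\ln(2k)\}}\ge1.$$

**Lemma 3.1.** *For every admissible $f$ we have $\big|\int D\,d\sigma\big|\le\lambda\eta$. Consequently $\kappa\le\lambda$.*

*Proof.* Let $Z$ be a standard normal vector. Since $D$ is constant on rays, integration by parts gives $\int D\,d\sigma=\mathbf E\,D(Z)=\mathbf E[(\varphi-\psi)(Z)\,Z]$. Take the inner product with a unit vector, and apply the Cauchy–Schwarz inequality and (2.1):

$$\Big|\int D\,d\sigma\Big|\le\big(\mathbf E(\varphi-\psi)^2(Z)\big)^{1/2}\le\varepsilon\sum_i|c_i|\big(\mathbf E\max_jX_{ij}^2\big)^{1/2},\qquad X_{ij}=\frac{(b_{ij}-a_{ij})^TZ}{\varepsilon}.$$

We have $\mathbf E\max_jX_{ij}^2\le\mathbf E|Z|^2=n$. Also each $X_{ij}$ is centered normal with variance at most $1$, so by Jensen's inequality

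$$\exp\Big(\frac14\mathbf E\max_jX_{ij}^2\Big)\le\sum_j\mathbf E\exp(X_{ij}^2/4)\le\sqrt2\,k.$$

This proves the estimate. By Lemma 2.1, $\int\nabla\psi\,d\sigma\in\partial f(\bar x)$. So the rule $\xi=\int\nabla\varphi\,d\sigma$ gives $\kappa\le\lambda$. ∎

Since $4\ln(2k)\le9\ln k$ for $k\ge2$, both (1.3) and (1.4) are now proved.

The rule in Lemma 3.1 is the combination of Steiner points mentioned in Section 1. If the integral is computed by plain sampling, the sampling error scales with the spread of the $b_{ij}$, which may be arbitrarily large compared with $\varepsilon$. We therefore choose samples that estimate only the integral of the unknown function $D$. This function is large only near hyperplanes that can be read from the data. The sampling scheme follows the ideas of multiple importance sampling [17] and sensitivity sampling [12].

For each $i$ and each unordered pair $j,t\in J_i(\bar x)$ such that $v=b_{ij}-b_{it}$ has $|v|>2\varepsilon\sqrt n$, form the matrix

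$$A=I_n-(1-\tau)\frac{vv^T}{|v|^2},\qquad\tau=\frac{2\varepsilon\sqrt n}{|v|}<1.\tag{3.2}$$

Let $A_1,\dots,A_L$ be the identity matrix $I_n$ followed by these matrices. Then $L\le mk^2$. Integration in polar coordinates shows that $A_eZ/|A_eZ|$ has the density

$$\rho_e(\theta)=(\det A_e)^{-1}|A_e^{-1}\theta|^{-n}$$

with respect to $\sigma$. Put $\rho=\sum_e\rho_e$. Since $\rho_1=1$, we have $\rho\ge1$.

**Lemma 3.2.** *For every admissible $f$ and almost every unit vector $\theta$, we have $|D(\theta)|\le4\sqrt n\,\eta\,\rho(\theta)$.*

*Proof.* Fix $i$. Let $j$ maximize $b_{ij}^T\theta$ and let $t$ maximize $a_{it}^T\theta$. Almost everywhere, the $i$-th maximum contributes $c_i(b_{ij}-a_{it})$ to $D(\theta)$. So it suffices to prove that $|b_{ij}-a_{it}|\le4\varepsilon\sqrt n\,\rho(\theta)$.

Put $v=b_{ij}-b_{it}$. Then $|b_{ij}-a_{it}|\le\varepsilon+|v|$, which is enough if $|v|\le2\varepsilon\sqrt n$. Otherwise let $A_e$ be the matrix (3.2) belonging to $v$. Since $(a_{ij}-a_{it})^T\theta\le0$, we have $0\le v^T\theta\le2\varepsilon$. Therefore

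$$|A_e^{-1}\theta|^2=1+(\tau^{-2}-1)\frac{(v^T\theta)^2}{|v|^2}\le1+\frac1n,\qquad\rho_e(\theta)\ge\frac1\tau\Big(1+\frac1n\Big)^{-n/2}\ge\frac1{2\tau}=\frac{|v|}{4\varepsilon\sqrt n}.$$

Hence $\varepsilon+|v|\le4\varepsilon\sqrt n\,(1+\rho_e(\theta))\le4\varepsilon\sqrt n\,\rho(\theta)$. ∎

**Algorithm 3.1.**

Step 0. Input $c$, $\varepsilon$, the vectors $b_{ij}$, and numbers $\beta,\gamma\in(0,1)$.

Step 1. Form the list $A_1,\dots,A_L$, storing the pairs $(v,\tau)$. Set $\nu=\lceil80nL^2/(\beta\gamma^2)\rceil$.

Step 2. Independently for $s=1,\dots,\nu$, draw $e$ uniformly from $\{1,\dots,L\}$ and a standard normal vector $Z$. Set $\theta_s=A_eZ/|A_eZ|$ and $\omega_s=L/\rho(\theta_s)$.

Step 3. For each $s$, find indices $j_i$ maximizing $b_{ij}^T\theta_s$ and set $\xi_s=\sum_ic_ib_{ij_i}$.

Step 4. Output $\xi=\sum_s\omega_s\xi_s\big/\sum_s\omega_s$ and stop.

Almost surely, $\theta_s$ solves the system $\mathrm L_{j_1\cdots j_m}$ formed from the $b_{ij}$, and $\xi_s=\nabla\varphi(\theta_s)$.

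**Theorem 3.2.** *For each function $f$ that is admissible in the Euclidean norm, the output of Algorithm 3.1 satisfies*

$$\operatorname{dist}(\xi,\partial f(\bar x))\le(1+\gamma)\sqrt{\min\{n,\ 4\ln(2k)\}}\;\varepsilon\|c\|_1$$

*with probability at least $1-\beta$. The algorithm uses $O(n^2m^3k^6/(\beta\gamma^2))$ exact real arithmetic operations, comparisons, square roots and random draws, whatever the values of $\varepsilon$ and the $b_{ij}$.*

*Proof.* By Lemma 2.1, the vector $\zeta=\sum_s\omega_s\nabla\psi(\theta_s)/\sum_s\omega_s$ lies in $\partial f(\bar x)$ almost surely. We have $\xi-\zeta=V/W$, where

$$V=\frac1\nu\sum_s\omega_sD(\theta_s),\qquad W=\frac1\nu\sum_s\omega_s.$$

Each $\theta_s$ has the density $\rho/L$. Hence $\mathbf EV=\int D\,d\sigma$, $\mathbf EW=1$ and $\mathbf E\omega_s^2=\int(L/\rho)\,d\sigma\le L$. By Lemma 3.2, $|\omega_sD(\theta_s)|\le4\sqrt n\,L\eta$. Chebyshev's inequality now gives

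$$\mathbf P\Big(W<1-\frac\gamma4\Big)\le\frac{16L}{\gamma^2\nu},\qquad\mathbf P\Big(|V-\mathbf EV|>\frac{\gamma\eta}2\Big)\le\frac{64nL^2}{\gamma^2\nu}.$$

The sum of these probabilities is at most $\beta$. Outside the two events, Lemma 3.1 and $\lambda\ge1$ yield

$$|\xi-\zeta|\le\frac{1+\gamma/2}{1-\gamma/4}\,\lambda\eta\le(1+\gamma)\lambda\eta.$$

Each density $\rho_e$ is evaluated in $O(n)$ operations, so one sample costs $O(nL+nmk)$. The count follows from $L\le mk^2$. ∎

**Remark.** Theorem 3.1 proves only that a rule exists. We have no efficient implementation of it, and Algorithm 3.1 is shown to be optimal only up to a constant factor. The order of $\kappa$ as a function of $k$ is determined here for the Euclidean norm alone.

The following example shows that returning the vector of a single consistent system cannot replace the averaging in Step 4.

**Example 3.1.** Let $n=m=2$, $c=(1,-1)^T$, $\bar x=0$ and

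$$f(x)=\max_{j}v_j^Tx-\max_{j}v_j^Tx.$$

Then $a_{1j}=a_{2j}=v_j$ and $\partial f(0)=\{0\}$.

First take $v_1=(0,R)^T$ and $v_2=(0,-R)^T$ with $R>0$, and the data

$$b_{11}=(\varepsilon,R)^T,\quad b_{12}=(0,-R)^T,\quad b_{21}=(0,R)^T,\quad b_{22}=(\varepsilon,-R)^T.$$

The vector $b_{11}$ is longer than $b_{12}$, and $y=(1,0)^T$ solves the system $\mathrm L_{12}$ formed from the data. So the algorithm of [6] may return $b_{11}-b_{22}=(0,2R)^T$. The rule that selects the lexicographically largest vectors must return it. The error is $2R$, however small $\varepsilon$ is.

Next let $k\ge6$ be even, and take

$$v_j=R\Big(\cos\frac{2\pi j}k,\ \sin\frac{2\pi j}k\Big)^T,\qquad\varepsilon=2R\sin^2\frac\pi k,$$

with indices modulo $k$. The midpoint $(v_{j-1}+v_{j+1})/2$ is at distance $\varepsilon$ from $v_j$. Form the data by replacing $v_j$ with this midpoint, for odd $j$ in the first maximum and for even $j$ in the second.

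A midpoint cannot be the strict maximizer of a linear function. So every consistent system $\mathrm L_{j_1j_2}$ has $j_1$ even and $j_2$ odd, and its vector has the error

$$|v_{j_1}-v_{j_2}|\ge2R\sin\frac\pi k=\frac{\varepsilon}{\sin(\pi/k)}\ge\frac{k\varepsilon}{\pi}.$$

On the same data, Algorithm 3.1 has an error of at most $2\sqrt2\,(1+\gamma)\varepsilon$ with probability at least $1-\beta$, for every $k$.
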